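# Prioritized Inverse Kinematics: Worst-Case Joint Travel Toward Constant Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how far the joints of a mechanism can move when prioritized inverse kinematics (PIK) drives $l$ tasks toward constant targets. We treat three of the four PIK solutions of An and Lee: two damped solutions with damping exponent $\nu\ge0$, and the Jacobian transpose solution, for which $\nu=0$. For $C^\infty$ kinematics and trajectories whose nonrevolute joints stay bounded, the worst-case growth exponent of the joint path length is exactly $1-\kappa^{l-1}$, where $\kappa=(2\nu+1)/(2\nu+2)$. With constant damping, the exponents for two, three, and four tasks are $1/2$, $3/4$, and $7/8$. The upper bound holds through singularities. It is approached, from open sets of initial configurations, by specially constructed trigonometric polynomial tasks whose errors all tend to zero. We also give a three-joint manipulator with two fixed position targets whose base can turn without end under all four solutions, whatever the positive gains and damping constants.

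## I. Introduction

A priority order decides which task gives way when several tasks compete for the joints of a mechanism. Prioritized inverse kinematics (PIK) enforces the order by null space projections [1], [2]. When the targets are constant, one expects the mechanism to come to rest, whether or not it reaches them.

Antonelli [3] analyzed convergence along trajectories that keep away from singularities, and An and Lee [4] gave conditions that confine a trajectory to a nonsingular region. The closest work to ours is An and Lee [5], which admits singularities. They attach a feedback speed $\eta_a$ to the $a$-th task and show that $\eta_a$ is square integrable if $\eta_1,\dots,\eta_{a-1}$ are integrable. Passing to the next task requires $\eta_a$ itself to be integrable, and for this they assume uniform nonsingularity.

We ask whether this loss of integrability really occurs, and whether it accumulates down the hierarchy. In other words: *how far can the joints travel in time $T$ when no target moves?*

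For one task with analytic kinematics, Łojasiewicz's argument [6] shows that a bounded trajectory has finite length. Joint drift under pseudoinverse control is well known [7], [8], but it is driven by a cyclically moving target. Cao et al. [9] proved upper complexity bounds for a related two-level optimization algorithm, in which the square root of the progress at one level also enters the estimate for the other. We know of no earlier sharp bound for PIK.

Section II collects the tools, and Section III states the PIK solutions. In Section IV, we prove for three of these solutions that the travel is $O(T^{1-\kappa^{l-1}+\epsilon})$ if the kinematics is $C^\infty$ and the nonrevolute joints stay bounded. The constant $\kappa\in[1/2,1)$ depends only on the damping exponent. In Section V, we show that this exponent cannot be lowered, by building tasks in which each level turns the next one like a gear. In Section VI, we exhibit endless rotation in an arm with three joints, and show that the error of a third task can oscillate forever. Section VII concludes. Our examples persist under small changes of the initial configuration; we do not claim persistence under changes of the kinematics or the targets.

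## II. Preliminary

We write $\overline{a,b}=\{a,\dots,b\}$ and identify $\mathbb R^2$ with $\mathbb C$. The derivative is $\mathsf D$, the range of a matrix is $\mathcal R(\cdot)$, and $\partial_\theta$ is the coordinate vector of a variable $\theta$. The letters $c,C$ denote positive constants that may change between occurrences. The relation $x\asymp y$ means $cy\le x\le Cy$.

We use two known results. In both, $B\subset\mathbb R^n$ is a closed ball.

**Lemma 1** (Łojasiewicz [6]). *Let $g:\mathbb R^n\to\mathbb R$ be real analytic and $g^*\in\mathbb R$. There exist $\vartheta\in(0,1)$ and $c,\delta>0$ such that $\|\nabla g\|\ge c|g-g^*|^\vartheta$ at all points of $B$ where $|g-g^*|\le\delta$.*

This form follows from the local inequality by compactness.

**Lemma 2** (Yomdin [10], [11, Theorem 9.2]). *Let $g\in C^\infty(\mathbb R^n,\mathbb R)$ and $\epsilon\in(0,1)$. There exists $C$ such that, for every $\gamma\in(0,1]$, the set $g(\{\mathbf q\in B\mid\|\nabla g(\mathbf q)\|\le\gamma\})$ has measure at most $C\gamma^{1-\epsilon}$.*

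Indeed, for $g\in C^k$, the cited theorem covers this set by $O(\gamma^{-n/k})$ intervals of length $2\gamma$.

**Lemma 3.** *Let $g\in C^\infty(\mathbb R^n,\mathbb R)$, and let $\mathbf q:[0,\infty)\to\mathbb R^n$ be locally absolutely continuous. Assume that, for each coordinate, either $g$ is periodic in it or it is bounded along $\mathbf q$. Let $\eta\ge0$ be measurable with*
$$\eta\le C\|\nabla g(\mathbf q)\|,\qquad \tfrac{d}{dt}g(\mathbf q)\le-c\|\nabla g(\mathbf q)\|\,\eta$$
*almost everywhere. Then $\int_0^T\eta\,dt=O(T^\epsilon)$ for every $\epsilon>0$. If $g$ is analytic, then $\int_0^\infty\eta\,dt<\infty$.*

*Proof.* Choose $B$ containing every $\mathbf q(t)$ modulo the periods, and write $\bar g(t)=g(\mathbf q(t))$. Since $\bar g$ is monotone and locally absolutely continuous, the integral of $|\dot{\bar g}|$ over $\bar g^{-1}(A)$ is at most the measure of $A$ for every Borel set $A$.

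Let $I_j$ be the set of times at which $2^{-j-1}<\|\nabla g\|\le2^{-j}$. Lemma 2 gives
$$\int_{I_j}\eta\,dt\le C2^j\int_{I_j}|\dot{\bar g}|\,dt\le C2^{j\epsilon}.$$
The sum over $0\le j\le\log_2T$ is $O(T^\epsilon)$. At the remaining times in $[0,T]$, either $\|\nabla g\|>1$ and $\eta\le-C\dot{\bar g}$, or $\|\nabla g\|\le1/T$ and $\eta\le C/T$. These times contribute $O(1)$.

Let $g$ be analytic and $g^*=\lim\bar g$. At late times with $\bar g>g^*$, Lemma 1 gives $\eta\le-C\frac{d}{dt}(\bar g-g^*)^{1-\vartheta}$, which is integrable. If $\bar g$ reaches $g^*$, then $\eta=0$ almost everywhere afterwards, because $\eta^2\le-C\dot{\bar g}$. ∎

## III. Prioritized Inverse Kinematics

Let $\mathbf f=(\mathbf f_1,\dots,\mathbf f_l)$ be a $C^1$ forward kinematic function with $\mathbf f_a:\mathbb R^n\to\mathbb R^{m_a}$ and $\sum_a m_a\le n$. A smaller index means a higher priority. Fix targets $\mathbf p_a$, gains $k_a>0$, and a continuous invertible preconditioner $\mathbf R(\mathbf q)\in\mathbb R^{n\times n}$.

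Put $\mathbf e_a=\mathbf p_a-\mathbf f_a$ and $\mathbf J_a=\mathsf D\mathbf f_a\mathbf R^{-1}$. Let $\mathbf N_a$ be the orthogonal projector onto the common null space of $\mathbf J_1,\dots,\mathbf J_a$, with $\mathbf N_0=\mathbf I$, and define
$$\mathbf G_a=\mathbf J_a\mathbf N_{a-1},\qquad\Delta_a=\det(\mathbf G_a\mathbf G_a^T).$$
In the notation of [5], $\mathbf G_a=\mathbf C_{aa}\hat{\mathbf J}_a$. A configuration is *singular* if some $\Delta_a$ vanishes there.

With all tasks fully activated, the $\boldsymbol\pi_\alpha$-PIK solutions of [5], $\alpha\in\overline{1,4}$, are
$$\mathbf u=\mathbf R^{-1}\sum_{a=1}^l\mathbf v_a,\qquad \mathbf v_a=\mathbf G_a^T\mathbf L_a\Big(k_a\mathbf e_a-\iota\,\mathbf J_a\sum_{b<a}\mathbf v_b\Big).\tag{1}$$
Here $\iota=1$ for $\alpha=1$ and $\iota=0$ otherwise, and
$$\mathbf L_a=\begin{cases}\omega_a(\omega_a\mathbf G_a\mathbf G_a^T+\mu_a^2\mathbf I)^{-1},&\alpha\in\{1,3\}\\ \omega_a(\omega_a\mathbf J_a\mathbf J_a^T+\mu_a^2\mathbf I)^{-1},&\alpha=2\\ \mathbf I,&\alpha=4,\end{cases}\tag{2}$$
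with $\mu_a>0$, $\omega_a=\Delta_a^\nu$, $\nu\in[0,\infty)$, and $0^0=1$. The squared damping is thus $\mu_a^2/\Delta_a^\nu$, and $\nu=0$ gives constant damping. For $\alpha=4$ we always set $\nu=0$ and $\omega_a=\mu_a=1$. Define
$$\kappa=\frac{2\nu+1}{2\nu+2}.$$

The field $\mathbf u$ may be discontinuous. By a *joint trajectory* we therefore mean a Krasovskii solution: a locally absolutely continuous $\mathbf q:[0,\infty)\to\mathbb R^n$ such that, almost everywhere,
$$\dot{\mathbf q}\in\bigcap_{\delta>0}\overline{\mathrm{co}}\,\{\mathbf u(\mathbf q')\mid\|\mathbf q'-\mathbf q\|\le\delta\}.$$
This includes all classical and Carathéodory solutions.

A joint is *revolute* if $\mathbf f$ and $\mathbf R$ are $2\pi$-periodic in it. A trajectory is *confined* if its other joints stay bounded. When all joints are revolute, a trajectory exists from every configuration [5], and every trajectory is confined. We study the *joint travel*
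$$\Lambda(T)=\int_0^T\|\dot{\mathbf q}(t)\|\,dt.$$

## IV. Upper Bound on Joint Travel

As in [5], put $\phi_a=\|\mathbf e_a\|$ and $\eta_a=\|\mathbf G_a^T\mathbf L_a\mathbf e_a\|$. Let $g_a=\phi_a^2/2$. The next lemma refines the error estimate of [5] by keeping track of the damping exponent.

**Lemma 4.** *Let $\alpha\in\{1,3,4\}$, and let $Q\subset\mathbb R^n$ be a set on which the nonrevolute joints are bounded. Then, on $Q$,*
$$0\le\eta_a\le C\phi_a,\qquad\|\mathbf u\|\le C\sum_b\eta_b,\tag{3}$$
$$\langle\nabla g_a,\mathbf u\rangle\le\phi_a\Big(-c\,\eta_a^{1/\kappa}+C\sum_{b<a}\eta_b\Big),\tag{4}$$
$$\eta_1\le C\|\nabla g_1\|,\qquad\langle\nabla g_1,\mathbf u\rangle\le-c\|\nabla g_1\|\eta_1.\tag{5}$$

*Proof.* The functions $\mathbf e_a,\mathbf J_a,\mathbf G_a,\mathbf L_a$, and $\mathbf R^{\pm1}$ are bounded on $Q$. Induction in (1) gives $\|\mathbf v_a\|\le C\sum_{b\le a}\eta_b$, and (3) follows.

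The remaining claims for task $a$ are trivial where $\phi_a=0$. Elsewhere, put $\sigma_a=\|\mathbf G_a^T\mathbf e_a\|/\phi_a$. The symmetric matrix $\mathbf L_a$ commutes with $\mathbf G_a\mathbf G_a^T$, and all its eigenvalues are $\asymp\omega_a$. In a common eigenbasis we obtain
$$\eta_a\asymp\omega_a\sigma_a\phi_a,\qquad \langle\mathbf e_a,\mathbf G_a\mathbf G_a^T\mathbf L_a\mathbf e_a\rangle\asymp\omega_a\sigma_a^2\phi_a^2\asymp\phi_a\sigma_a\eta_a.$$
We have $\mathbf J_a\mathbf v_b=\mathbf 0$ for $b>a$ and $\mathbf J_a\mathbf G_a^T=\mathbf G_a\mathbf G_a^T$. Hence
$$\langle\nabla g_a,\mathbf u\rangle=-\Big\langle\mathbf e_a,\mathbf J_a\sum_{b\le a}\mathbf v_b\Big\rangle\le\phi_a\Big(-c\,\sigma_a\eta_a+C\sum_{b<a}\eta_b\Big).$$
Since $\|\nabla g_1\|\asymp\sigma_1\phi_1$, these estimates give (5).

The smallest eigenvalue of $\mathbf G_a\mathbf G_a^T$ is at most $\sigma_a^2$, so $\Delta_a\le C\sigma_a^2$. Therefore $\eta_a\le C\sigma_a^{2\nu+1}$ and $\sigma_a\eta_a\ge c\,\eta_a^{1/\kappa}$, which gives (4). ∎

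**Theorem 5.** *Let $\alpha\in\{1,3,4\}$ and $l\ge1$. Every confined joint trajectory has the following properties as $T\to\infty$.*

1. *$\Lambda(T)=O(T^{1-\kappa^l})$.*
2. *If $\mathbf f_1$ is $C^\infty$, then $\Lambda(T)=O(T^{1-\kappa^{l-1}+\epsilon})$ for every $\epsilon>0$.*
3. *If $\mathbf f_1$ is analytic, then $\Lambda(T)=O(T^{1-\kappa^{l-1}})$, and the error norms $\phi_a$ with $a\le2$ converge.*

*Proof.* We first transfer Lemma 4 to the trajectory. Let $Q$ be a closed neighborhood of the trajectory on which the nonrevolute joints are bounded. For $\mathbf q\in Q$, regard (3)–(5) as constraints on a free pair $(\mathbf u,\boldsymbol\eta)\in\mathbb R^n\times\mathbb R^l$. The sets of admissible pairs are convex and uniformly bounded, and they have a closed graph.

Their projections to the first factor thus form an upper semicontinuous map with compact convex values. This map contains $\mathbf u(\mathbf q)$, so it contains the Krasovskii regularization along the trajectory. Choosing the admissible $\boldsymbol\eta$ of least norm gives measurable functions $\eta_a(t)$ such that (3)–(5) hold almost everywhere with $\dot{\mathbf q}$ in place of $\mathbf u$.

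It follows that
$$\dot\phi_a\le-c\,\eta_a^{1/\kappa}+C\sum_{b<a}\eta_b\tag{6}$$
almost everywhere. At times with $\phi_a=0$, this holds because $\eta_a=0$ by (3) and $\dot\phi_a=0$ wherever the derivative exists.

Let $E_a(T)=1+\sum_{b\le a}\int_0^T\eta_b\,dt$ for $T\ge1$, so that $E_0=1$ and $E_a\le CT$. Integrating (6) gives $\int_0^T\eta_a^{1/\kappa}dt\le CE_{a-1}$. By Hölder's inequality,
$$E_a\le E_{a-1}+CT^{1-\kappa}E_{a-1}^\kappa,\qquad\text{so}\qquad \frac{E_a}{T}\le C\Big(\frac{E_{a-1}}{T}\Big)^\kappa.$$
Since $\Lambda\le CE_l$, iteration from $E_0$ proves 1).

By (5) and Lemma 3, $E_1=O(T^\epsilon)$ in the smooth case and $E_1=O(1)$ in the analytic case. Iteration from $E_1$ proves the bounds in 2) and 3). Finally, in the analytic case, (6) shows that the nonnegative functions $\phi_1$ and $\phi_2(t)+C\int_t^\infty\eta_1$ are nonincreasing. ∎

**Remark 6.** The proof also covers $\alpha=2$ when $\mathbf L_a$ commutes with $\mathbf G_a\mathbf G_a^T$, which is assumption (A5) of [5]. Without it, the travel can be linear. Take a planar two-link arm with a dummy third joint, and let
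$$f_1=\cos q_2,\qquad\mathbf f_2=e^{iq_1}(1+e^{iq_2}),$$
with zero targets, $\mathbf R=\mathbf I$, and $\nu=0$. At $q_2=\pi/2$, formula (1) gives $\dot q_2=0$ and $\dot q_1=-k_2/(\mu_2^4+3\mu_2^2+1)$.

## V. Sharpness of the Bound

Theorem 5 lets a level that moves at a small speed $s$ sustain the larger speed $s^\kappa$ at the next level. We now realize this gain at all levels at once.

Let $l\ge2$, $\mathbf R=\mathbf I$, and $\mathbf p=\mathbf 0$. Take $3l-2$ revolute joints in the order
$$\mathbf q=(\theta_1,\xi_1,\zeta_1,\ \dots,\ \theta_{l-1},\xi_{l-1},\zeta_{l-1},\ \theta_l).$$
For an integer $K\ge2$ and $a\in\overline{1,l-1}$, define
$$z=-\sin\theta_1,\qquad w_a=(1+i)\big(\sin\xi_a+i\sin(\theta_a+\zeta_a)\big),\qquad X_a=e^{i\theta_{a+1}}w_a,$$
$$h_1=z^K,\qquad h_{a+1}=z-\operatorname{Re}w_a.$$
With $\mathbf n(X)=(1-|X|^2/2,\operatorname{Re}X,\operatorname{Im}X)$, the tasks are
$$\mathbf f_a=h_a\,\mathbf n(X_a)\quad(a<l),\qquad f_l=h_l.\tag{7}$$
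They are trigonometric polynomials. Since $\mathbf f(\mathbf 0)=\mathbf 0$, all targets can be reached simultaneously.

The idea is as follows. When task $a$ turns $\theta_a$ at speed $s_a$, it pushes the small vector $X_a$ in a direction set by $\theta_{a+1}$. Task $a+1$ is not allowed to change $X_a$, so it turns $\theta_{a+1}$ toward $X_a$, at a speed of roughly $|X_a|^{2\nu+1}$. This also turns the direction of the push, and $X_a$ circles at an angular speed of roughly $s_a/|X_a|$. The two speeds agree when both are about $s_a^\kappa$.

To make this precise, put
$$j_a=1+4\nu,\quad B_a=4^\nu k_a/\mu_a^2\quad(a<l),\qquad j_l=1,\quad B_l=k_l/\mu_l^2.$$
Starting from $\beta_1=Kj_1+(K-1)(2\nu+1)$ and $S_1=B_1K^{2\nu+1}$, define for $a<l$
$$\gamma_a=\frac{\beta_a-j_{a+1}}{2\nu+2},\qquad \beta_{a+1}=\beta_a-\gamma_a=j_{a+1}+(2\nu+1)\gamma_a,$$
$$A_a=(S_a/B_{a+1})^{1/(2\nu+2)},\qquad S_{a+1}=S_a/A_a=B_{a+1}A_a^{2\nu+1}.$$
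As $K\to\infty$, we have $\beta_a/\beta_1\to\kappa^{a-1}$ and $\gamma_a/\beta_1\to(1-\kappa)\kappa^{a-1}$. Since $3\kappa>1$, we may take $K$ large enough, depending only on $l$ and $\nu$, that
$$\gamma_a>1\quad(1\le a<l),\qquad3\gamma_a>\gamma_{a-1}\quad(2\le a<l).\tag{8}$$

Introduce the magnified variables
$$W_a=\frac{w_a}{A_az^{\gamma_a}},\qquad V_a=\operatorname{Im}W_a,\qquad V_0=1,$$
and let $W^*=1+i$. Let $\mathcal D$ be the open set on which $0<z<z_0$, $|\theta_1|<1$, and
$$|\xi_a|<1,\qquad|\theta_a+\zeta_a|<1,\qquad|W_a-W^*|<\tfrac12\qquad(a<l).$$
In this section, $o(\cdot)$ refers to $z\to0$, uniformly on $\mathcal D$. In particular, $\theta_1$, $\xi_a$, and $\theta_a+\zeta_a$ are $o(1)$.

Put $y_1=Kz^{K-1}\cos\theta_1$ and $y_{a+1}=\operatorname{Im}w_a$. For $a\ge2$, (8) gives $h_a=z(1+o(1))$, and $y_a\asymp z^{\gamma_{a-1}}$. Hence, for all $a$,
$$s_a:=B_ah_a^{j_a}y_a^{2\nu+1}=S_az^{\beta_a}\big(V_{a-1}^{2\nu+1}+o(1)\big).\tag{9}$$
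Since the $\beta_a$ decrease, $s_b=o(s_a)$ whenever $b<a$.

**Lemma 7.** *Let $\alpha\in\{1,3,4\}$, and let $z_0$ be small. Then $\mathcal D$ contains no singular configuration, and on $\mathcal D$*
$$\mathbf v_a=s_a\big(\partial_{\theta_a}+o(1)\big).\tag{10}$$
*Moreover, $\mathsf D\theta_a\,\mathbf v_b=0$ and $\mathsf DX_a\,\mathbf v_b=0$ for $b>a$.*

*Proof.* For $a<l$, let $\mathcal T_a$ be the common null space of $\mathsf D\theta_b$ and $\mathsf DX_b$ for $b\le a$, with $\mathcal T_0=\mathbb R^n$. We use induction on $a$. Assume that $\mathcal R(\mathbf N_{a-1})=\mathcal T_{a-1}$ and that (10) holds for the earlier tasks.

Differentiation gives
$$\begin{aligned}\mathsf DX_b&=e^{i\theta_{b+1}}(\mathsf Dw_b+iw_b\,\mathsf D\theta_{b+1})\\&=(1+i)e^{i\theta_{b+1}}(\mathsf D\xi_b+i\,\mathsf D\zeta_b+i\,\mathsf D\theta_b)+o(1).\end{aligned}\tag{11}$$
Let $a\ge2$. By the first line of (11), a vector of $\mathcal T_{a-1}$ has zero components up to and including $\theta_{a-1}$. Its $\xi_{a-1}$ and $\zeta_{a-1}$ components are determined by
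$$\mathsf Dw_{a-1}=-iw_{a-1}\mathsf D\theta_a,$$
so they are $o(1)$ times its $\theta_a$ component. All other components are free.

Thus $\mathbf N_{a-1}$ differs by $o(1)$ from the coordinate projector onto $\theta_a$ and the later joints. The same relation gives the exact identity
$$\mathsf Dh_a\,\mathbf N_{a-1}=-y_a\,\mathsf D\theta_a\,\mathbf N_{a-1}.\tag{12}$$
Both statements are immediate for $a=1$.

For $a<l$, (7) and (12) yield
$$\mathbf G_a=\begin{bmatrix}\mathbf n&\mathsf D\mathbf n\end{bmatrix}\operatorname{diag}(-y_a,h_a,h_a)\,\mathbf M_a,\qquad \mathbf M_a=\begin{bmatrix}\mathsf D\theta_a\\ \mathsf DX_a\end{bmatrix}\mathbf N_{a-1}.$$
The first factor, evaluated at $X_a$, is $\mathbf I_3+o(1)$. By (11), the columns $\theta_a,\xi_a,\zeta_a$ of $\mathbf M_a$ form a bounded matrix with determinant $2+o(1)$, and its other columns are $o(1)$. Hence
$$\Delta_a=(4+o(1))y_a^2h_a^4>0,\qquad\mathcal R(\mathbf N_a)=\mathcal T_a.$$
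For $a=l$, (12) gives $\Delta_l=(1+o(1))y_l^2>0$.

Next, $\mathbf G_a^T\mathbf e_a=-\frac12\mathbf N_{a-1}\nabla\|\mathbf f_a\|^2$. For $a<l$, we have $\|\mathbf f_a\|^2=h_a^2(1+|X_a|^4/4)$. Differentiating the second factor contributes $O(h_a^2|X_a|^3)$. This is $o(h_ay_a)$, by $h_1=o(y_1)$ when $a=1$ and by (8) otherwise. For every $a$, (12) therefore gives
$$\mathbf G_a^T\mathbf e_a=h_ay_a\big(\partial_{\theta_a}+o(1)\big).$$

Since $\mathbf G_a=o(1)$, for $\alpha\in\{1,3\}$ we have
$$\mathbf G_a^T\mathbf L_a=\omega_a(\omega_a\mathbf G_a^T\mathbf G_a+\mu_a^2\mathbf I)^{-1}\mathbf G_a^T=\omega_a\mu_a^{-2}(\mathbf I+o(1))\mathbf G_a^T.$$
The last expression is also valid for $\alpha=4$. It follows that $k_a\mathbf G_a^T\mathbf L_a\mathbf e_a=s_a(\partial_{\theta_a}+o(1))$. The term of (1) containing $\iota$ is $O(\sum_{b<a}s_b)=o(s_a)$. This proves (10) and completes the induction.

The last claim holds because $\mathbf v_b\in\mathcal R(\mathbf N_a)=\mathcal T_a$ for $b>a$. ∎

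**Theorem 8.** *Let $l\ge2$, $\alpha\in\{1,3,4\}$, $\mathbf R=\mathbf I$, and $\mathbf p=\mathbf 0$. Let the tasks be (7) with $K$ satisfying (8), and put $\rho=\beta_l/(\beta_1-1)$. For every choice of positive gains and damping constants, there is a nonempty open set $\Omega$ of initial configurations with the following property. The joint trajectory from each point of $\Omega$ is unique and classical, never meets a singular configuration, and satisfies*
$$\mathbf e_a(\mathbf q(t))\to\mathbf 0\ \text{ for all }a,\qquad\|\dot{\mathbf q}(t)\|\asymp t^{-\rho},\qquad\Lambda(t)\asymp t^{1-\rho}$$
*as $t\to\infty$. Here $\rho<1$, and $\rho\to\kappa^{l-1}$ as $K\to\infty$.*

*Proof.* By Lemma 7 and (11), a trajectory in $\mathcal D$ satisfies
$$\dot\theta_a=s_a(1+o(1)),\qquad e^{-i\theta_{a+1}}\dot X_a=s_a\big(i(1+i)+o(1)\big),$$
$$\dot z=-S_1z^{\beta_1}(1+o(1)).\tag{13}$$
Substitute the first two relations and (9) into
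$$\dot w_a=e^{-i\theta_{a+1}}\dot X_a-iw_a\dot\theta_{a+1}.$$
The inequality $\gamma_1>1$ gives $\beta_1-1>\beta_2\ge\beta_{a+1}$, so $\dot z/z=o(z^{\beta_{a+1}})$. We obtain
$$\dot W_a=S_{a+1}z^{\beta_{a+1}}\Big(\Phi(W_a)+i(1+i)\big(V_{a-1}^{2\nu+1}-1\big)+o(1)\Big),\tag{14}$$
where
$$\Phi(U+iV)=(V^{2\nu+2}-1)+i(1-UV^{2\nu+1}).$$

The field $\Phi$ vanishes at $W^*$. Its Jacobian there is
$$\begin{bmatrix}0&2\nu+2\\-1&-(2\nu+1)\end{bmatrix},$$
which has negative trace and positive determinant. Hence there are an inner product $\langle\cdot,\cdot\rangle_*$ on $\mathbb R^2$ and constants $c_0,r_0>0$ such that
$$\langle W-W^*,\Phi(W)\rangle_*\le-c_0\|W-W^*\|_*^2\quad\text{if }\|W-W^*\|_*\le r_0.$$
We take $r_0$ so small that this ellipse lies in $|W-W^*|<1/2$.

Set $r_{l-1}=r_0$. Choose $r_{l-2},\dots,r_1\in(0,r_0]$ in this order, so that $\|W_{a-1}-W^*\|_*\le r_{a-1}$ implies
$$\|i(1+i)(V_{a-1}^{2\nu+1}-1)\|_*\le c_0r_a/3.$$
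For $a=1$ this term is zero. Then decrease $z_0$ until the $o(1)$ in (14) has norm at most $c_0r_a/3$ for each $a$. Define
$$\Omega=\{\mathbf q\in\mathcal D\mid\|W_a-W^*\|_*<r_a\text{ for all }a<l\}.$$
This set is open. It is nonempty because $z$ and the $w_a$ can be given any small values independently.

No trajectory leaves $\Omega$. By (13), $z$ decreases and does not reach zero in finite time. The angles $\theta_1$, $\xi_a$, and $\theta_a+\zeta_a$ stay close to zero. At a first time with $\|W_a-W^*\|_*=r_a$, (14) would make this norm strictly decreasing, which is impossible.

Since $\mathbf u$ is smooth and bounded on $\Omega$, the trajectory is unique, classical, and defined for all $t\ge0$. By (13), $z\asymp t^{-1/(\beta_1-1)}$. Thus every $h_a$ tends to zero, and (9) and (10) give $\|\dot{\mathbf q}\|\asymp z^{\beta_l}\asymp t^{-\rho}$. The claims about $\rho$ follow from $\beta_l<\beta_1-1$ and $\beta_l/\beta_1\to\kappa^{l-1}$. ∎

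**Corollary 9.** *Fix $l\ge2$, $\alpha\in\{1,3,4\}$, the gains, and the damping parameters. Then*
$$\sup\ \limsup_{T\to\infty}\frac{\log(1+\Lambda(T))}{\log T}=1-\Big(\frac{2\nu+1}{2\nu+2}\Big)^{l-1},$$
*where the supremum is over all joint and task dimensions, $C^\infty$ kinematics, preconditioners, constant targets, and confined trajectories. The value is unchanged if we require $\mathbf R=\mathbf I$, trigonometric polynomial kinematics, and trajectories that avoid singular configurations and along which all task errors tend to zero.*

*Proof.* Combine Theorems 5 and 8, and let $K\to\infty$. ∎

**Remark 10.** A solver is often stopped when the joint speed falls below a tolerance $\delta$. Let $t_\delta$ be the supremum of the times $T$ such that $\|\dot{\mathbf q}\|\ge\delta$ almost everywhere on $[0,T]$. Such times satisfy $\delta T\le\Lambda(T)$. In the analytic case of Theorem 5 with $\nu=0$, this gives
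$$t_\delta=O\big(\delta^{-2^{\,l-1}}\big).$$
In Theorem 8 we have $t_\delta\asymp\delta^{-1/\rho}$, so the exponent $2^{l-1}$ cannot be lowered. Each added priority level doubles it.

**Remark 11.** The proof of Lemma 7 gives $\eta_a\asymp t^{-\beta_a/(\beta_1-1)}$ along the trajectories of Theorem 8. Thus $\eta_2$ is not integrable. If $\nu=0$, $l\ge3$, and $K$ is large, then $\eta_3$ is not even square integrable. The integrability hypothesis in the task convergence theorem of [5] therefore cannot be dropped, even for analytic and mutually compatible tasks.

## VI. Example

The tasks (7) were designed to be extremal. Endless motion also occurs with Cartesian position tasks on a simple arm.

Consider a base joint $q_1$ with a vertical axis. Its link ends at the point $(1,1,0)$ of the rotating frame. There, a universal joint $(q_2,q_3)$ carries a second link of the same length, which is folded back onto the first at $q_2=q_3=0$. The horizontal position and the height of the tip are
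$$\mathbf f_1=e^{iq_1}F,\qquad f_2=\sin q_2+\cos q_2\sin q_3,$$
$$F=1-\cos q_2+\sin q_2\sin q_3+i(1-\cos q_3).$$
The horizontal position has priority. We take $\mathbf R=\mathbf I$, $\mathbf p_1=\mathbf 0$, and any $p_2>0$.

Here we allow more general damping. For $\alpha\le3$, let $\omega_a=\omega(\Delta_a)$ in (2), where $\omega:[0,\infty)\to[0,\infty)$ is any nondecreasing function that is positive and locally Lipschitz on $(0,\infty)$.

**Proposition 12.** *For every $\alpha\in\overline{1,4}$, every such $\omega$, and all positive gains and damping constants, there is a nonempty open set $\Omega$ from which the joint trajectory is unique, avoids singular configurations, and satisfies*
$$\phi_1(t)\to0,\qquad\frac{q_1(t)}{\log(1/\phi_1(t))}\to1-\frac1{\sqrt2}.$$
*In particular, the base makes infinitely many turns.*

*Proof.* Put $x=q_2/q_3$. The function $2F/q_3^2=x^2+2x+i+O(q_3^2)$ is analytic in $(q_3,x)$. At $(0,\sqrt2-1)$ it equals $1+i$, and its argument has a nonzero derivative in $x$. The relation
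$$F=z^2e^{i(\pi/4+\chi)},$$
with $z$ of the same sign as $q_3$, therefore defines analytic coordinates $(z,\chi)$ near that point.

We work on the set where $0<z<z_0$, $0\le\chi\le\sqrt z$, and $q_1$ is arbitrary. Let $\Omega$ be its interior. The estimates below are uniform on this set as $z\to0$. In particular, $q_3\asymp z$ and $x=\sqrt2-1+o(1)$.

In the rotating frame,
$$\mathbf J_1=q_3(\mathbf A+o(1)),\qquad\mathbf A=\begin{bmatrix}0&\sqrt2&\sqrt2-1\\0&0&1\end{bmatrix}.$$
Hence $\Delta_1\asymp z^4$ and $\mathbf L_1=\omega_1\mu_1^{-2}(\mathbf I+o(1))$. The matrix $\mathbf A\mathbf A^T$ maps $1+i$ to $(1+i)(2-i(2-\sqrt2))$. Put $s_1=k_1\mu_1^{-2}\omega_1q_3^2$. The equation $\dot{\mathbf f}_1=-k_1\mathbf J_1\mathbf J_1^T\mathbf L_1\mathbf f_1$ then becomes
$$\dot z=-s_1z(1+o(1)),\qquad\dot q_1+\dot\chi=s_1(2-\sqrt2+o(1)).\tag{15}$$

In the coordinates $(q_1,z,\chi)$, the null space of $\mathbf J_1$ is spanned by $\boldsymbol\tau=\partial_{q_1}-\partial_\chi$. Its joint components are $(1,O(z),O(z))$. The tip lies at distance $\sqrt2$ from $(1,1,0)$, so
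$$f_2^2=2\sqrt2\,z^2\cos\chi-z^4.$$
Since $f_2\asymp z$, it follows that $\mathbf J_2\boldsymbol\tau\asymp z\chi$ and $\Delta_2\asymp z^2\chi^2$.

We also have $L_2\asymp\omega_2$ and $k_2e_2-\iota\mathbf J_2\mathbf v_1=k_2p_2+o(1)$. Thus the $q_1$ component $s_2$ of $\mathbf v_2$ satisfies $s_2\asymp\omega_2z\chi$. The $q_1$ component of $\mathbf v_1$ is $O(\omega_1z^4)=o(s_1)$. By (15),
$$\dot\chi=s_1(2-\sqrt2+o(1))-s_2.$$

The field $\mathbf u$ is continuous up to $\chi=0$, where $s_2=0$ and $\dot\chi>0$. At $\chi=\sqrt z$ we have $\Delta_2\asymp z^3$, so $\Delta_2>\Delta_1$ and $\omega_2\ge\omega_1$. This gives $s_2\ge cs_1/\sqrt z$, and $\chi-\sqrt z$ is strictly decreasing there if $z_0$ is small.

The rate $s_1$ is bounded, and it is bounded away from zero as long as $z$ is. Hence $z$ decreases to zero without reaching it in finite time. The trajectory therefore stays in $\Omega$, where $\Delta_1,\Delta_2>0$ and $\mathbf u$ is locally Lipschitz. Integrating (15) and using $\chi\to0$ and $\phi_1=z^2$ gives the stated limit. ∎

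For $\omega(\Delta)=\Delta^\nu$, (15) gives $z\asymp t^{-1/(4\nu+2)}$, and so
$$q_1(t)\sim\frac{2-\sqrt2}{4\nu+2}\log t.$$
Both error norms converge, and the joint speed tends to zero. With a third task, even these properties can fail.

**Proposition 13.** *Add a revolute joint $q_4$ and the third task $f_3=\cos2q_4+3\cos(q_4-q_1)$ with $p_3=5$. Along every joint trajectory starting in $\Omega\times\mathbb R$, the error norm $\phi_3$ has no limit and $\limsup_{t\to\infty}\|\dot{\mathbf q}(t)\|>0$.*

*Proof.* On $\Omega\times\mathbb R$, the field $\mathbf u$ is continuous and bounded, and $\mathbf N_2$ projects onto $\partial_{q_4}$. The first three joints thus move as before. In particular, $q_1+\chi$ increases to infinity, $\chi\to0$, and $\dot q_1\to0$.

Put $y=\partial f_3/\partial q_4$. Since $1\le e_3\le9$, for large $t$ we have
$$y\dot q_4\asymp\omega_3y^2,\qquad\dot f_3=y\dot q_4+o(1),$$
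where $\omega_3=\omega(y^2)$, or $\omega_3=1$ if $\alpha=4$. If $\dot{\mathbf q}\to\mathbf 0$, then $y\to0$. If $\phi_3$ converges, then $\int_t^{t+1}\omega_3y^2\to0$, and again $y\to0$ because $y$ is Lipschitz in time. It remains to exclude $y\to0$.

The zero set of $y$ consists of the uniformly separated curves
$$q_1=\Gamma_j(q_4):=q_4+j\pi+(-1)^j\arcsin\big(\tfrac23\sin2q_4\big),\qquad j\in\mathbb Z.$$
If $y\to0$, periodicity and continuity imply $q_1-\Gamma_j(q_4)\to0$ for a single $j$, and hence $q_4\to\infty$. The periodic function $\Gamma_j'$ takes the value $-1/3$. So $q_1+\chi$ would fall by a fixed amount infinitely often, which contradicts its monotonicity. ∎

## VII. Conclusion

For the $\boldsymbol\pi_1$-, $\boldsymbol\pi_3$-, and $\boldsymbol\pi_4$-PIK solutions with $C^\infty$ kinematics and constant targets, the worst-case travel exponent of confined trajectories is $1-\kappa^{l-1}$. The loss of integrability between priority levels is real, and it can occur at every level even while all task errors tend to zero.

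For these solutions and analytic kinematics, the results also show where convergence of confined trajectories breaks down. With one task, the joints converge. With two tasks, the error norms converge but the joints need not. With three tasks, an error norm can fail to converge as well. Our extremal systems have task dimensions $(3,\dots,3,1)$, and we have not determined the exponent when every task is required to be scalar.

## References

[1] Y. Nakamura, H. Hanafusa, and T. Yoshikawa, "Task-priority based redundancy control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, 1987.

[2] S. Chiaverini, "Singularity-robust task-priority redundancy resolution for real-time kinematic control of robot manipulators," *IEEE Trans. Robot. Autom.*, vol. 13, 1997.

[3] G. Antonelli, "Stability analysis for prioritized closed-loop inverse kinematic algorithms for redundant robotic systems," *IEEE Trans. Robot.*, vol. 25, 2009.

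[4] S. An and D. Lee, "Prioritized inverse kinematics: Desired task trajectories in nonsingular task spaces," arXiv:1910.10300, 2019.

[5] S. An and D. Lee, "Prioritized inverse kinematics: Nonsmoothness, trajectory existence, task convergence, stability," arXiv:1905.03416, 2019.

[6] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*, Università di Bologna, 1984.

[7] C. A. Klein and C.-H. Huang, "Review of pseudoinverse control for use with kinematically redundant manipulators," *IEEE Trans. Syst., Man, Cybern.*, vol. 13, 1983.

[8] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[9] J. Cao, R. Jiang, E. Yazdandoost Hamedani, and A. Mokhtari, "On the complexity of finding stationary points in nonconvex simple bilevel optimization," arXiv:2507.23155, 2025.

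[10] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[11] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics. Springer, 2004.
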